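# The geometry of almost disturbance decoupling for linear systems with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the $H_\infty$ almost disturbance decoupling problem with mean-square stability for time-invariant linear Itô systems whose noise may depend on the state, the control and the disturbance. Necessary and sufficient conditions are obtained for static state feedback, and for measurement feedback by compensators that have access to the Brownian motions. The control weight may be singular, and nothing is assumed on the zero dynamics. The conditions involve the kernel of the maximal solution of the Riccati inequality and a notion of zero, read off from the singular Hamiltonian system, in which the complex frequency is replaced by a tuple of matrices.

## I. Introduction

This paper determines when a stabilizing feedback can make the $L^2$ gain from disturbance to output arbitrarily small in a linear system with multiplicative white noise. For deterministic systems this is the *almost disturbance decoupling problem*, one of the main questions of geometric control theory. It was posed by Willems [2]. Internal stability was treated in [3], and Scherer [4] obtained conditions that allow zeros on the imaginary axis. The problem is closely tied to the singular linear quadratic (LQ) problem, and in particular to the question of which initial states have zero optimal cost [5], [6].

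Ntogramatzidis and Ferrante [1] studied the deterministic singular LQ problem through the constrained generalized Riccati equation. They showed that the kernel of each solution is output-nulling, and that it contains a subspace on which the closed-loop spectrum can be reassigned without changing the cost. The remaining eigenvalues are those seen by the Hamiltonian system. They used this freedom for stabilization, and named stochastic control as a field where such a geometry should be useful. We follow that suggestion and ask what can be achieved, in the presence of noise, with the dynamics that cost nothing.

For systems with multiplicative noise, the bounded real lemma gives a matrix inequality that decides whether a *given* positive attenuation level is achievable [7], [8], [9]. The LQ problem is likewise understood in terms of matrix inequalities and generalized Riccati equations [10], [11]. On the structural side, deterministic almost invariant subspaces were used in [12] to study stabilizability at all noise intensities. More recently, controllability has been characterized by rank conditions [13], and the maximal stabilizable subspace has been computed in [14], using a Hautus-type test in the backward-structured case. To our knowledge, no necessary and sufficient structural condition for almost decoupling is available. The deterministic theory rests on transfer functions and canonical forms, and neither carries over directly.

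Our approach is to look for finite-dimensional solutions of the costate equation of the Hamiltonian system. We call them *left zeros*. They are the left null vectors of a Rosenbrock matrix evaluated at a tuple of matrices. The main contributions are the following.

First, for a mean-square stabilizable system with $n$ states, almost decoupling by static state feedback is possible if and only if two conditions hold. The disturbance must enter through the zero-cost subspace, which is built in at most $n$ steps, and at most $n$ systems of linear equations must be solvable (Theorem 3). In that case the same feedback can be made arbitrarily close to LQ-optimal from every initial state.

Second, left zeros give a rank test for mean-square stabilizability and, for stabilizable systems, an exact formula for the optimal state-feedback attenuation level (Theorem 2).

Third, we solve the problem for arbitrary, possibly nonlinear, control laws that know the disturbance and have finite gain from it to the state and the control (Theorem 4). We also solve it for measurement feedback by linear compensators that may be driven by the Brownian motions of the plant (Theorem 5).

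Examples show effects that are absent without noise. Drift and diffusion disturbances may be removable together but not separately, scalar frequencies do not suffice, and attenuation $\gamma$ may require feedback gains of order $\gamma^{-2^{n-1}}$.

Several tools are borrowed. Semidefinite duality was applied to deterministic systems in [15], and related to their zeros and to facial reduction in [16], [17]. Evaluating a system at a tuple of matrices is a basic idea of noncommutative system theory, see [18]. The lemmas of Section III adapt known arguments for quantum dynamical semigroups [19]. The compensator of Section VIII is obtained by the elimination method of [20].

## II. Singular LQ control and disturbance attenuation

Consider the system $\Sigma$ given by

$$dx=(f_0+E_0v)\,dt+\sum (f_i+E_iv)\,dw_i,\qquad f_i=A_ix+B_iu,\qquad y=Cx+Du. \tag{1}$$

Here $x\in\mathbb R^n$ is the state, $u\in\mathbb R^m$ the control and $v\in\mathbb R^\ell$ the disturbance. The matrices are real and constant, and $w_1,\dots,w_d$ are independent standard Brownian motions. Unlabelled sums run over $i=1,\dots,d$. The inputs belong to the space $L^2$ of progressively measurable processes with $\|u\|^2=\mathbb E\int_0^\infty|u|^2dt<\infty$. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $X[x]$ for $x^\top Xx$.

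A matrix $F$ is *stabilizing* if $u=Fx$ and $v=0$ give $\mathbb E|x(t)|^2\to0$ for every initial state. The system is *stabilizable* if such an $F$ exists. The *gain* of $F$ is the norm of the map $v\mapsto y$ with $x(0)=0$. Let $\gamma_*$ be the infimum of the gains of the stabilizing feedbacks. Almost disturbance decoupling by state feedback means that $\gamma_*=0$.

The associated LQ problem is to minimize $\|y\|^2$ for $v=0$ and $x(0)=x_0$. A stabilizing $F$ has cost $X_F[x_0]$ for a matrix $X_F\ge0$. For symmetric $X$, define the quadratic form

$$\Pi_X[x,u]=|y|^2+2x^\top Xf_0+\sum X[f_i]. \tag{2}$$

For $X\ge0$, the constrained generalized Riccati equation states that $\min_u\Pi_X[x,u]=0$ for every $x$. It may have no solution, so we work with the inequality $\Pi_X\ge0$. By Itô's formula, each solution of this inequality satisfies

$$\|y\|^2\ge X[x_0]\qquad\text{whenever } v=0 \text{ and } x,u\in L^2. \tag{3}$$

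Suppose that $\Sigma$ is stabilizable. It is classical that, for $\varepsilon>0$, the cost $\|y\|^2+\varepsilon\|x\|^2+\varepsilon\|u\|^2$ has an optimal stabilizing feedback $F_\varepsilon$, and that its optimal cost matrix satisfies $\Pi_{X_\varepsilon}+\varepsilon I\ge0$ [9], [10]. As $\varepsilon\downarrow0$, the matrices $X_\varepsilon$ decrease to some $X_+\ge0$ with $\Pi_{X_+}\ge0$. From (3) and $X_{F_\varepsilon}\le X_\varepsilon$, we see that $X_+$ is the largest solution of $\Pi_X\geq 0$, and that $X_+[x_0]=\inf_FX_F[x_0]$. We call

$$\mathcal N=\ker X_+$$

the *zero-cost subspace*.

Finally, define

$$\mathcal Q_{X,\gamma}(x,u,v)=|y|^2-\gamma^2|v|^2+2x^\top X(f_0+E_0v)+\sum X[f_i+E_iv]. \tag{4}$$

We use the *stochastic bounded real lemma* [7], [9]: a system of the form (1) without control input, possibly with a feedthrough from $v$ to $y$, is mean-square stable with gain less than $\gamma$ if and only if its form (4) is negative definite for some $X>0$. If $X>0$ and $\mathcal Q_{X,\gamma}(x,Fx,v)$ is negative definite, then setting $v=0$ and integrating gives $X\ge X_F\ge X_+$.

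## III. Mean-square dynamics

A *tuple* of order $k$ is a list $a=(a_0,\dots,a_d)$ of real $k\times k$ matrices. It defines the equation $d\xi=a_0\xi\,dt+\sum a_i\xi\,dw_i$ and two mutually adjoint operators on symmetric matrices,

$$\mathcal L_a(X)=a_0^\top X+Xa_0+\sum a_i^\top Xa_i,\qquad \mathcal L_a^*(W)=a_0W+Wa_0^\top+\sum a_iWa_i^\top . \tag{5}$$

The second moment of $\xi$ evolves by $e^{t\mathcal L_a^*}$. The tuple $a^\top$ of transposes satisfies $\mathcal L_{a^\top}=\mathcal L_a^*$.

Let $\alpha(a)$ be the largest real part of an eigenvalue of $\mathcal L_a$. We recall from [9] that the semigroups generated by (5) preserve positive semidefiniteness, and that both operators have a nonzero positive semidefinite eigenvector for the eigenvalue $\alpha(a)$. Moreover, $\alpha(a)<0$ if and only if $\mathcal L_a(X)<0$ for some $X>0$.

A subspace is *invariant* if it is invariant under $a_0,\dots,a_d$. We call the tuple

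- *stable* if $\alpha(a)<0$;
- *dissipative* if $\mathcal L_a(X)\le0$ for some $X>0$;
- *bounded* if $e^{t\mathcal L_a}$ is bounded for $t\ge0$;
- *irreducible* if it has no proper nonzero invariant subspace;
- *critical* if it is irreducible and $\alpha(a)=0$.

Stable tuples are dissipative, and dissipative tuples are bounded. All five properties are preserved by similarity, and all but dissipativity are preserved by transposition.

**Lemma 1.**

1. *If $a$ is irreducible, there are $X>0$ and $W>0$ with $\mathcal L_a(X)=\alpha(a)X$ and $\mathcal L_a^*(W)=\alpha(a)W$. In particular, $a$ is then dissipative if $\alpha(a)\le0$.*
2. *Let $M$ satisfy*
$$b_0M+Ma_0+\sum b_iMa_i=0. \tag{6}$$
*If $a$ is stable and $b$ is bounded, then $M=0$. If $a$ and $b$ are irreducible, $\alpha(a)\le0$, $\alpha(b)\le0$ and $M\ne0$, then both tuples are critical and $b$ is similar to $a^\top$.*

*Proof:* Let $X\ge0$ be nonzero with $\mathcal L_a(X)=\alpha(a)X$, and let $\xi\in\ker X$. Evaluating the quadratic forms at $\xi$ gives $Xa_i\xi=0$ for $i\ge1$. Multiplying the equation by $\xi$ then gives $Xa_0\xi=0$. Thus $\ker X$ is invariant, hence zero. The same argument for $a^\top$ gives $W$.

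Next, let $\xi$ and $\zeta$ solve the equations of $b^\top$ and $a$. By (6), $\mathbb E\,\xi^\top M\zeta$ is constant. If $a$ is stable and $b$ is bounded it tends to zero, so $M=0$.

In the irreducible case, put $h=b^\top$ and choose a basis in which $\mathcal L_h(I)=\alpha(b)I$. Eliminating $Ma_0$ by (6) gives

$$\mathcal L_a(M^\top M)+\alpha(b)M^\top M=\sum(Ma_i-h_iM)^\top(Ma_i-h_iM).$$

Take the trace against $W>0$. The left side becomes $(\alpha(a)+\alpha(b))\operatorname{tr}(WM^\top M)$. Hence $\alpha(a)=\alpha(b)=0$ and $Ma_i=h_iM$ for $i\ge1$. Now (6) gives $Ma_0=-(h_0^\top+\sum h_i^\top h_i)M=h_0M$. The kernel and the image of $M$ are therefore invariant, so $M$ is invertible. ∎

**Lemma 2.** *A tuple $b$ is dissipative if and only if, in some basis,*

$$b_i=\begin{bmatrix}b_i'&g_i\\0&b_i''\end{bmatrix},\qquad i=0,\dots,d, \tag{7}$$

*where $b'$ is a direct sum of critical tuples and $b''$ is stable. Either block may be absent. If $\mathcal L_b(I)\le0$, the basis can be taken orthonormal, and $\mathcal L_b(I)$ vanishes on the subspace $\mathcal W$ that carries $b'$.*

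*Proof:* Let $b$ be dissipative, and normalize so that $\mathcal L_b(I)\le0$. Choose $W\ge0$ of maximal rank with $\mathcal L_b^*(W)=0$, and put $\mathcal W=\operatorname{im}W$. As in Lemma 1, $\ker W$ is invariant under $b^\top$, so $\mathcal W$ is invariant under $b$. This gives the form (7). Since $\operatorname{tr}(W\mathcal L_b(I))=0$, the matrix $\mathcal L_b(I)$ vanishes on $\mathcal W$.

The time averages of $e^{t\mathcal L_b^*}I$ are bounded. Their limit points are annihilated by $\mathcal L_b^*$, so their images lie in $\mathcal W$. If $\alpha(b'')\ge0$, there is a nonzero $X\ge0$ with $X\mathcal W=0$ and $\mathcal L_b(X)=\alpha(b'')X$. Then $\operatorname{tr}(Xe^{t\mathcal L_b^*}I)\ge\operatorname{tr}X>0$ for all $t\geq0$, a contradiction. So $b''$ is stable.

On $\mathcal W$ we have $\mathcal L_{b'}(I)=0$ and $W>0$. Triangularize $b'$ orthogonally along any invariant subspace, and let $r_i$ be the off-diagonal blocks. Then

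$$\mathcal L_{b'}(\operatorname{diag}(0,I))=-\operatorname{diag}\Big(0,\sum r_i^\top r_i\Big).$$

The trace against $W$ gives $r_i=0$ for $i\ge1$. The off-diagonal block of $\mathcal L_{b'}(I)=0$ then gives $r_0=0$. Thus $b'$ is an orthogonal sum of irreducible tuples. Each preserves $\mathbb E|\xi|^2$, so each is critical.

Conversely, assume (7) and normalize so that $\mathcal L_{b'}(I)=0$. For $X=\begin{bmatrix}I&M\\M^\top&X_2\end{bmatrix}$, the upper left block of $\mathcal L_b(X)$ is zero, and the upper right block is

$$b_0'^\top M+Mb_0''+\sum b_i'^\top Mb_i''+g_0+\sum b_i'^\top g_i.$$

By Lemma 1 the linear part of this expression is invertible, so some $M$ makes it vanish. The lower right block is $\mathcal L_{b''}(X_2)$ plus a term independent of $X_2$. Since $b''$ is stable, we can choose $X_2$ so that $X>0$ and $\mathcal L_b(X)\le0$. ∎

## IV. The Hamiltonian system

The Hamiltonian system of the LQ problem consists of (1) with $v=0$, the equations

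$$\begin{aligned}d\lambda&=-\Big(A_0^\top\lambda+\sum A_i^\top\mu_i+C^\top\rho\Big)dt+\sum\mu_i\,dw_i,\\ 0&=B_0^\top\lambda+\sum B_i^\top\mu_i+D^\top\rho,\end{aligned} \tag{8}$$

and the coupling $\rho=y$. We drop the coupling and seek solutions of (8) of the form $\lambda=P^\top\xi$, $\mu_i=P^\top b_i^\top\xi$, $\rho=J^\top\xi$, where

$$d\xi=b_0^\top\xi\,dt+\sum b_i^\top\xi\,dw_i,\qquad \xi(0)=\xi_0 .$$

This leads to the following definition. A *left zero* of order $k$ is a triple $(b,P,J)$, where $b$ is a tuple of order $k$ and $P\in\mathbb R^{k\times n}$, such that

$$b_0Px+Pf_0+\sum b_iPf_i+Jy=0\qquad\text{for all }(x,u). \tag{9}$$

It is called stable, dissipative or bounded if $b$ is. A change of basis replaces it by $(SbS^{-1},SP,SJ)$.

Equation (9) says that the rows of $P$ and $J$, placed side by side, form a left null vector of

$$R(b)=\begin{bmatrix}b_0^\top\otimes I+I\otimes A_0+\sum b_i^\top\otimes A_i& I\otimes B_0+\sum b_i^\top\otimes B_i\\ I\otimes C&I\otimes D\end{bmatrix}. \tag{10}$$

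For $d=0$, $k=1$ and $b_0=-s$, this is the Rosenbrock matrix. Left zeros record every failure of full row rank, including a lack of right invertibility.

To each left zero we associate the matrix

$$G=PE_0+\sum b_iPE_i.$$

By Itô's formula and (9), every trajectory of (1), under any control, satisfies

$$\frac d{dt}\,\mathbb E\,\xi^\top Px=\mathbb E\,\xi^\top(Gv-Jy). \tag{11}$$

**Lemma 3.** *Let $\Sigma$ be stabilizable and let $(b,P,J)$ be a bounded left zero. If $\|J^\top\xi\|<\infty$, then*

$$|\xi_0^\top Px_0|^2\le\|J^\top\xi\|^2\,X_+[x_0]\qquad\text{for all }x_0. \tag{12}$$

*In particular, $J=0$ implies $P=0$, and every stable left zero satisfies $P\mathcal N=0$.*

*Proof:* Take $v=0$ and $u=Fx$ with $F$ stabilizing. Integrating (11) gives $\xi_0^\top Px_0=\mathbb E\int_0^\infty\xi^\top Jy\,dt$. Apply the Cauchy–Schwarz inequality and take the infimum over $F$. ∎

In the other direction, solutions of the Riccati inequality produce left zeros.

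**Lemma 4.** *Let $X=P^\top P$, where $P$ has full row rank, and suppose that $\Pi_X\ge0$. Define $\Delta\geq0$ by $\Delta[\zeta]=\min\{\Pi_X[x,u]:Px=\zeta\}$. Then there is a left zero $(b,P,J)$ with*

$$\mathcal L_b^*(I)+JJ^\top=-\Delta .$$

*Proof:* The minimum is attained at $(x,u)=(T\zeta,U\zeta)$ for suitable matrices $T$ and $U$. Put $h_i=P(A_iT+B_iU)$ and $J^\top=CT+DU$. The minimizer is $\Pi_X$-orthogonal to all pairs with $Px=0$. Its $\Pi_X$-product with an arbitrary pair $(x,u)$ is therefore $\zeta^\top\Delta Px$. Written out, this says that

$$h_0^\top Px+Pf_0+\sum h_i^\top Pf_i+Jy=\Delta Px .$$

So (9) holds with $b_0=h_0^\top-\Delta$ and $b_i=h_i^\top$ for $i\ge1$. The claimed identity follows from $\Delta=\mathcal L_h(I)+JJ^\top$. ∎

**Remark 1.** If $X$ solves the constrained generalized Riccati equation, then $\Delta=0$, and $b^\top$ can be taken to be the closed-loop tuple compressed to $(\ker X)^\perp$. For $d=0$, the eigenvalues of $-b_0$ are mirrored closed-loop eigenvalues of the kind found in [1].

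## V. Characterization of the zero-cost subspace

We now construct $\mathcal N$ geometrically. For a subspace $\mathcal V\subseteq\mathbb R^n$, let

$$\mathcal Z(\mathcal V)=\{(x,u):\ x\in\mathcal V,\ \ y=0,\ \ f_1,\dots,f_d\in\mathcal V\}.$$

We consider two ways of enlarging $\mathcal V$.

- An *impulsive step* replaces $\mathcal V$ by $\mathcal V+f_0(\mathcal Z(\mathcal V))$, provided that this is larger.
- A *slow step* replaces $\mathcal V$ by $\mathcal V+\operatorname{im}T$. Here $T\in\mathbb R^{n\times k}$, $k\ge1$, is injective modulo $\mathcal V$, and there must be a matrix $U$ and an irreducible tuple $a$ with $\alpha(a)\le0$ such that

$$CT+DU=0,\qquad\operatorname{im}(A_iT+B_iU-Ta_i)\subseteq\mathcal V,\quad i=0,\dots,d. \tag{13}$$

A *chain* starts from $\{0\}$ and applies such steps, in any order, until none is available. It has at most $n$ steps. Its *critical tuples* are the tuples of its slow steps that have $\alpha(a)=0$. For $d=0$, the impulsive steps are those of the recursion for the strongly reachable subspace [6].

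**Theorem 1.** *Let $\Sigma$ be stabilizable. Then every chain ends at $\mathcal N$. Moreover, there is a stable left zero of order $n-\dim\mathcal N$ with $\ker P=\mathcal N$.*

*Proof:* We first show that a chain stays inside $\mathcal N$. Write $X=X_+$ and suppose that $X\mathcal V=0$.

If $(x,u)\in\mathcal Z(\mathcal V)$, then $\Pi_X[x,u]=0$, so $(x,u)\in\ker\Pi_X$. Its $\Pi_X$-product with $(x',0)$ is $x'^\top Xf_0$. Hence $Xf_0=0$, and an impulsive step stays inside $\mathcal N$.

For a slow step, (13) gives

$$\begin{bmatrix}T\\U\end{bmatrix}^\top\Pi_X\begin{bmatrix}T\\U\end{bmatrix}=\mathcal L_a(T^\top XT).$$

This matrix is positive semidefinite. Its trace against the matrix $W>0$ of Lemma 1 is $\alpha(a)\operatorname{tr}(WT^\top XT)\le0$, so it is zero. The columns of $(T,U)$ therefore lie in $\ker\Pi_X$. By (13), this means that $(a^\top,T^\top X,0)$ is a left zero. It is bounded, so Lemma 3 gives $XT=0$.

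Now let $\mathcal V$ be the last subspace of a chain. If $\mathcal V=\mathbb R^n$, we are done, with a left zero of order zero. Otherwise, choose $\pi$ of full row rank with kernel $\mathcal V$. Since no impulsive step is available, the maps $\pi x,\pi f_0,\dots,\pi f_d,y$ are well defined on $\mathcal U=\mathbb R^{n+m}/\mathcal Z(\mathcal V)$. We claim that there are $\bar X>0$ and $t\in\mathbb R$ such that

$$t|y|^2+2(\pi x)^\top\bar X\pi f_0+\sum\bar X[\pi f_i]$$

is positive definite on $\mathcal U$.

Suppose not. The pairs consisting of a symmetric $\bar X$ and the above form make up a linear space that misses the open cone of positive definite pairs. This space is therefore orthogonal to a nonzero positive semidefinite pair $(S,\Omega)$. Factor $\Omega$ as a sum of rank-one terms, and lift the factors to the columns of a pair $(\hat T,\hat U)$.

After an orthogonal change of columns, we may write $\hat T=[\,T\ \ T'\,]$ and $\hat U=[\,U\ \ U'\,]$, where $\bar T=\pi T$ is injective and $\pi T'=0$. Put $\Xi_i=\pi(A_iT+B_iU)$ and $\Xi_i'=\pi(A_iT'+B_iU')$. Orthogonality gives

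$$C\hat T+D\hat U=0,\qquad \Xi_0\bar T^\top+\bar T\Xi_0^\top+\sum\Xi_i\Xi_i^\top=-S-\sum\Xi_i'\Xi_i'^\top\le0 .$$

If $T$ had no columns, then $S=0$ and all columns of $(T',U')$ would lie in $\mathcal Z(\mathcal V)$. This would give $\Omega=0$, which is excluded.

For $\zeta\perp\operatorname{im}\bar T$, the last inequality gives first $\Xi_i^\top\zeta=0$ for $i\ge1$, and then $\bar T\Xi_0^\top\zeta=0$. Hence $\Xi_i=\bar Ta_i$ for $i=0,\dots,d$, where $\mathcal L_a^*(I)\le0$. The tuple $a$ is bounded, so its restriction to a minimal nonzero invariant subspace provides a slow step. This contradiction proves the claim.

We may increase $t$ until it is positive. Then $\tilde X=\pi^\top\bar X\pi/t$ has kernel $\mathcal V$, and $\Pi_{\tilde X}\ge0$ has kernel $\mathcal Z(\mathcal V)$. In Lemma 4 we obtain $\Delta>0$, and hence a stable left zero of order $n-\dim\mathcal V$ with $\ker P=\mathcal V$. Lemma 3 gives $\mathcal N\subseteq\mathcal V$. ∎

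**Remark 2.** Let $\Sigma$ be stabilizable and let $[\,C\ \ D\,]$ have full row rank. By Theorem 1 and Lemma 3, $X_+=0$ if and only if $R(b)$ has full row rank for every stable $b$ of order at most $n$. This is the stochastic form of the right-invertibility and minimum-phase condition for perfect regulation [5].

## VI. Stabilization and optimal attenuation

The next result shows that left zeros are the only obstruction both to stabilization and to disturbance attenuation.

**Theorem 2.**

1. *$\Sigma$ is stabilizable if and only if the first block row of $R(b)$ has full row rank for every dissipative $b$ of order at most $n$.*
2. *If $\Sigma$ is stabilizable, then*
$$\gamma_*^2=\sup\frac{|G|^2+\big|\sum c_iPE_i\big|^2}{|J|^2}. \tag{14}$$
*The supremum is over left zeros of order at most $n$ with $P\ne0$, and over matrices $c_1,\dots,c_d$ of a common size, such that*
$$\Delta:=-\mathcal L_b(I)-\sum c_i^\top c_i\ge0. \tag{15}$$
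*An empty supremum is zero. The supremum is attained if $\gamma_*>0$.*

The proof rests on the following alternative. The matrix $Y_0$ will be needed in the next section.

**Lemma 5.** *Let $\gamma>0$ and $Y_0\ge0$. Exactly one of the following holds.*

1. *There are $F$ and $X>0$ such that $X^{-1}>Y_0$ and $\mathcal Q_{X,\gamma}(x,Fx,v)$ is negative definite.*
2. *There are a left zero of order at most $n$ with $P\ne0$, and matrices $c_i$ satisfying (15), such that*
$$\operatorname{tr}(\Delta PY_0P^\top)+\gamma^{-2}\Big(|G|^2+\Big|\sum c_iPE_i\Big|^2\Big)\ge|J|^2. \tag{16}$$

*Proof:* For symmetric $Y$ and $Z\in\mathbb R^{m\times n}$, substitute $x=Y\lambda$ and $u=Z\lambda$ in

$$2\lambda^\top(f_0+E_0v)+\sum\big(2\mu_i^\top(f_i+E_iv)-Y[\mu_i]\big)+2\rho^\top y-|\rho|^2-\gamma^2|v|^2 .$$

This gives a quadratic form $\Phi(Y,Z)$ in $(\lambda,\mu_1,\dots,\mu_d,\rho,v)$, which is affine in $(Y,Z)$. Maximizing over $\mu_i$ and $\rho$ shows that the first statement holds if and only if $\Phi(Y,Z)<0$ for some $Y>Y_0$ and some $Z$. The correspondence is $X=Y^{-1}$, $F=ZY^{-1}$.

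By separation, this fails if and only if there is a nonzero $\Omega\ge0$ with $\operatorname{tr}(\Omega\Phi(Y,Z))\ge0$ for all $Y\ge Y_0$ and all $Z$. Write $\Omega=\Lambda^\top\Lambda$. After an orthogonal change of rows,

$$\Lambda=\begin{bmatrix}P&Q_1&\cdots&Q_d&J&V\\0&Q_1'&\cdots&Q_d'&J'&V'\end{bmatrix},$$

where $P$ has full row rank $k\le n$. The coefficient of $Z$ in the trace must vanish, and the coefficient of $Y$ must be positive semidefinite. With $\Gamma=PA_0+\sum Q_iA_i+JC$, these conditions read

$$PB_0+\sum Q_iB_i+JD=0,\qquad P^\top\Gamma+\Gamma^\top P-\sum(Q_i^\top Q_i+Q_i'^\top Q_i')\ge0 .$$

For $x\in\ker P$, the inequality gives $Q_ix=0$ and $Q_i'x=0$, and then $P^\top\Gamma x=0$. So we can write $Q_i=b_iP$, $Q_i'=c_iP$ and $\Gamma=-b_0P$. Now $(b,P,J)$ is a left zero, and the inequality becomes (15). With $G'=\sum c_iPE_i$, we obtain

$$\begin{aligned}\operatorname{tr}(\Omega\Phi)={}&\operatorname{tr}(\Delta PYP^\top)+2\operatorname{tr}(GV^\top)+2\operatorname{tr}(G'V'^\top)\\&-|J|^2-|J'|^2-\gamma^2(|V|^2+|V'|^2).\end{aligned}$$

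If $k=0$, nonnegativity of this expression forces $\Lambda=0$. Hence $P\ne0$. Setting $Y=Y_0$ and maximizing over $V$ and $V'$ gives (16).

Conversely, given the data of the second statement, take $Q_i=b_iP$, $Q_i'=c_iP$, $J'=0$, $V=\gamma^{-2}G$ and $V'=\gamma^{-2}G'$. The same computation gives a separating $\Omega$. ∎

*Proof of Theorem 2:* Necessity in the first part follows from Lemma 3. For sufficiency, apply Lemma 5 with $Y_0=0$ to the system with $C$, $D$ and all $E_i$ replaced by zero. The rank condition excludes the second alternative, and the first gives a stabilizing $F$.

For the second part, $J\ne0$ by Lemma 3. Apply the bounded real lemma and Lemma 5 with $Y_0=0$. They show that a number $\gamma>0$ satisfies $\gamma\le\gamma_*$ if and only if one of the quotients in (14) is at least $\gamma^2$. ∎

Left zeros also limit much more general controllers. A *policy* is any map $v\mapsto u$ from $L^2$ to $L^2$ such that, for $x(0)=0$, we have $\|x\|+\|u\|\le\kappa\|v\|$ with some constant $\kappa$. It need not be linear or time-invariant. Its gain is the least $\gamma$ with $\|y\|\le\gamma\|v\|$ for all $v$. Every stabilizing linear time-invariant controller defines a policy.

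**Lemma 6.** *Let $\Sigma$ be stabilizable, and suppose that some policy has gain at most $\gamma$. Then $|G|\le\gamma|J|$ for every left zero with $\mathcal L_b(I)\le0$. Moreover, for every $v_0\in\mathbb R^\ell$,*

$$\min_u\Big(|Du|^2+\sum X_+[B_iu+E_iv_0]\Big)\le\gamma^2|v_0|^2. \tag{17}$$

*Proof:* Replace $b_0$ by $b_0-\varepsilon I$, $\varepsilon>0$, in the equation for $\xi$. Let $\xi^j$ be the solutions starting from the columns of $(2\varepsilon I-\mathcal L_b(I))^{1/2}$. They satisfy $\sum_j\mathbb E\int_0^\infty\xi^j\xi^{j\top}dt=I$.

Apply the policy to $v^j=G^\top\xi^j$, so that $\sum_j\|v^j\|^2=|G|^2$. The right side of (11) acquires the term $-\varepsilon\,\mathbb E\,\xi^\top Px$. Integrating and summing gives

$$|G|^2=\sum_j\mathbb E\int_0^\infty\xi^{j\top}(Jy^j+\varepsilon Px^j)\,dt\le(\gamma|J|+\varepsilon\kappa|P|)\,|G|.$$

Letting $\varepsilon\to0$ proves the first claim.

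For the second, let $v=v_0$ on $[0,\delta]$ and $v=0$ afterwards. By (3) applied from time $\delta$, and by Itô's formula,

$$\gamma^2\delta|v_0|^2\ge\mathbb E\int_0^\delta|y|^2dt+\mathbb E\,X_+[x(\delta)]=\mathbb E\int_0^\delta\mathcal Q_{X_+,0}(x,u,v)\,dt .$$

Since $\|x\|^2+\|u\|^2+\|v\|^2=O(\delta)$, equation (1) gives $\mathbb E|x(t)|^2=O(\delta)$ uniformly on $[0,\delta]$. The terms containing $x$ thus contribute $O(\delta^{3/2})$ to the last integral. The other terms contribute at least $\delta$ times the minimum in (17). Divide by $\delta$ and let $\delta\to0$. ∎

In particular, if $E_1=\dots=E_d=0$, then no policy has gain below $\gamma_*$.

## VII. Almost disturbance decoupling

We can now prove the main result.

**Theorem 3.** *Let $\Sigma$ be stabilizable. Fix any chain, and put $\mathcal Z=\mathcal Z(\mathcal N)$. The following are equivalent.*

**(a)** *$\gamma_*=0$.*

**(b)** *For every $\gamma>0$ and every $\hat X>X_+$, there are $F$ and $0<X<\hat X$ such that $\mathcal Q_{X,\gamma}(x,Fx,v)$ is negative definite. In particular, $F$ is stabilizing, its gain is less than $\gamma$, and $X_F<\hat X$.*

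**(c)** *$\operatorname{im}E_i\subseteq\mathcal N$ for $i=1,\dots,d$, and $G=0$ for every dissipative left zero of order at most $n$.*

**(d)** *$\operatorname{im}E_i\subseteq\mathcal N$ for $i=0,\dots,d$. In addition, for each critical tuple $a$ of the chain, of order $k$, and each $\Upsilon\in\mathbb R^{\ell\times k}$, there is a pair $(T,U)$ with columns in $\mathcal Z$ such that*

$$Ta_0^\top+(A_0T+B_0U+E_0\Upsilon)+\sum(A_iT+B_iU+E_i\Upsilon)\,a_i^\top=0. \tag{18}$$

*Proof:* We begin with two observations. First, by the Fredholm alternative for the trace pairing, (18) is solvable for all $\Upsilon$ if and only if every $P'\in\mathbb R^{k\times n}$ with

$$a_0^\top P'x+P'f_0+\sum a_i^\top P'f_i=0\qquad\text{on }\mathcal Z \tag{19}$$

also satisfies

$$P'E_0+\sum a_i^\top P'E_i=0. \tag{20}$$

Second, write a dissipative left zero in the basis (7), and let $P''$ and $J''$ be the lower blocks of $P$ and $J$. Then $(b'',P'',J'')$ is a stable left zero. By Lemma 3,

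$$P''\mathcal N=0,\qquad\text{that is,}\qquad P\mathcal N\subseteq\mathcal W. \tag{21}$$

*(b) implies (a).* This is immediate.

*(a) implies (c).* For each $\gamma>0$, the bounded real lemma gives $F$ and $X\ge X_+$ such that $\mathcal Q_{X,\gamma}(x,Fx,v)$ is negative definite. At $x=0$ this yields $\sum X_+[E_iv]\le\gamma^2|v|^2$. Letting $\gamma\to0$ gives the inclusions. Every dissipative left zero has $\mathcal L_b(I)\le0$ in a suitable basis, so Lemma 6 gives $G=0$.

*(c) implies (b).* Apply Lemma 5 with $Y_0=\hat X^{-1}$, and suppose that its second alternative holds. By (15) and (c), $G=0$. By (15) and Lemma 2, each $c_i$ vanishes on $\mathcal W$. Hence $c_iPE_i=0$ by (21), and (16) reduces to

$$\operatorname{tr}(\Delta P\hat X^{-1}P^\top)\ge|J|^2. \tag{22}$$

Let $\xi^j$ solve the equation of $b^\top$, starting from the columns of $\Delta^{1/2}$. Since $0\le\Delta\le-\mathcal L_b(I)$, we have $\int_0^\infty e^{t\mathcal L_b}\Delta\,dt\le I$. Therefore $\sum_j\|J^\top\xi^j\|^2\le|J|^2$.

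Choose $\theta\in(0,1)$ with $X_+\le\theta\hat X$. By (12),

$$\hat X^{-1}[P^\top\xi^j_0]=\max_{x\ne0}\frac{|\xi_0^{j\top}Px|^2}{\hat X[x]}\le\theta\,\|J^\top\xi^j\|^2 .$$

Summing over $j$ bounds the left side of (22) by $\theta|J|^2$. So $J=0$, and Lemma 3 gives $P=0$, a contradiction. The first alternative therefore holds, and it is (b).

*(c) implies (d).* Let $(b'',P'',J'')$ be the stable left zero of Theorem 1, with $\ker P''=\mathcal N$. Its matrix $G$ equals $P''E_0$, so $\operatorname{im}E_0\subseteq\mathcal N$.

Let $P'$ satisfy (19) for a critical tuple $a$ of the chain. The subspace $\mathcal Z$ is the common kernel of $P''x$, $P''f_1,\dots,P''f_d$ and $y$. Hence there are matrices $g_i$ and $J'$ such that, for all $(x,u)$,

$$a_0^\top P'x+P'f_0+\sum a_i^\top P'f_i+g_0P''x+\sum g_iP''f_i+J'y=0 .$$

It follows that

$$b_i=\begin{bmatrix}a_i^\top&g_i\\0&b_i''\end{bmatrix},\qquad P=\begin{bmatrix}P'\\P''\end{bmatrix},\qquad J=\begin{bmatrix}J'\\J''\end{bmatrix}$$

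define a left zero. It is dissipative by Lemma 2, and its order is at most $n$ because $k\le\dim\mathcal N$. The upper block of the equation $G=0$ is (20).

*(d) implies (c).* Write a dissipative left zero in the basis (7). By (21), the lower block of $G$ vanishes. Let $\beta$ be one of the critical summands of $b'$, and let $P'$ consist of the corresponding rows of $P$. By (9) and (21),

$$\beta_0P'x+P'f_0+\sum\beta_iP'f_i=0\qquad\text{on }\mathcal Z, \tag{23}$$

and the corresponding rows of $G$ are $P'E_0+\sum\beta_iP'E_i$. These rows vanish if $P'\mathcal N=0$.

Otherwise, by Theorem 1, some step of the chain passes from a subspace $\mathcal V$ with $P'\mathcal V=0$ to one on which $P'$ is nonzero. This step is not impulsive, because (23) gives $P'f_0=0$ on $\mathcal Z(\mathcal V)\subseteq\mathcal Z$. So it is a slow step with data $(T,U,a)$, and $M=P'T\ne0$.

The columns of $(T,U)$ lie in $\mathcal Z$. By (13) and (23),

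$$\beta_0M+Ma_0+\sum\beta_iMa_i=0 .$$

Lemma 1 shows that $a$ is critical and that $\beta$ is similar to $a^\top$. After this change of basis, (23) is (19). Then (20) says that the corresponding rows of $G$ vanish. ∎

**Remark 3.** Condition (d) is a finite list of rank conditions. If the chain has no critical tuple, it reduces to the inclusions $\operatorname{im}E_i\subseteq\mathcal N$. For $d=0$, critical tuples represent imaginary frequencies, and (18) is a regulator equation in the sense of [21], corresponding to the imaginary-axis conditions of [4]. If the disturbance enters only the drift, (c) is the single inclusion $\operatorname{im}E_0\subseteq\bigcap\ker P$, where the intersection is over the dissipative left zeros of order at most $n$.

The only advantage of more general control laws is that of a static feedforward term.

**Theorem 4.** *Let $\Sigma$ be stabilizable. There are policies of arbitrarily small gain if and only if both of the following hold.*

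1. *There is $K$ with $DK=0$ and $\operatorname{im}(E_i+B_iK)\subseteq\mathcal N$ for $i=1,\dots,d$.*
2. *$G=0$ for every dissipative left zero of order at most $n$.*

*In this case, for any such $K$, the system with disturbance matrices $E_i+B_iK$ satisfies the conditions of Theorem 3, so laws of the form $u=Fx+Kv$ suffice.*

*Proof:* For necessity, let $\gamma\to0$ in Lemma 6. This gives the second condition, and shows that the minimum in (17) is zero. Minimizers for a basis of vectors $v_0$ define $K$.

Conversely, replacing each $E_i$ by $E_i+B_iK$ changes $G$ by $(PB_0+\sum b_iPB_i)K=-JDK=0$. It does not change $\mathcal N$ or the left zeros. So condition (c) holds for the modified system. ∎

**Example 7.1.** Consider the scalar system

$$dx=(-\tfrac12x+u+e_0v)\,dt+(x+e_1v)\,dw,\qquad y=u .$$

One slow step, with the critical tuple $a=(-\frac12,1)$, gives $\mathcal N=\mathbb R$. The left zero $(a,1,-1)$ has $G=e_0+e_1$, so $\gamma_*\ge|e_0+e_1|$. For $F=-\varepsilon$ and $X=\varepsilon$, the form (4) is negative definite when $\gamma^2>(e_0+e_1)^2+\varepsilon e_1^2$. Hence $\gamma_*=|e_0+e_1|$.

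Thus the disturbance $v\,dt-v\,dw$ can be almost decoupled, although neither of its two terms can. Separate conditions on the matrices $E_i$ cannot solve the problem.

**Example 7.2.** Critical tuples of every order exist for $d=1$. Take $a_0$ diagonal with distinct entries and $a_1$ a cyclic permutation, and add a suitable multiple of the identity to $a_0$.

Let $a$ be critical of order $n$, in a basis with $\mathcal L_a(I)=0$. Put $A_i=a_i$ and $B_0=E_0=D=I$, and let the other matrices vanish. Then $\mathcal N=\mathbb R^n$, and the dissipative left zero $(a^\top,I,-I)$ has $G=I$. So $\gamma_*>0$.

By the last part of the proof of Theorem 3, every dissipative left zero with $P\ne0$ has a diagonal block similar to $a^\top$. The bound $n$ on the order is therefore sharp.

**Example 7.3.** The restriction to $\mathcal Z$ in (d) is essential. Let

$$dx_1=(x_2+u_1+v)\,dt,\qquad dx_2=(x_2+u_2+u_3)\,dt+u_2\,dw,\qquad y=(u_1,u_3).$$

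A slow step with $a=(0,0)$ gives the $x_1$-axis. No impulsive step follows. A further slow step would have $a=(1+\varphi,\varphi)$ for some real $\varphi$, but then $\alpha(a)=(1+\varphi)^2+1>0$. Hence $\mathcal N$ is the $x_1$-axis, and $\mathcal Z=\{x_2=0,\ u=0\}$.

Equation (18) forces $\Upsilon=0$, so $\gamma_*>0$. If only $y=0$ were imposed, as in the deterministic test, then $x_2=-\Upsilon$ and $u_2=\Upsilon$ would solve it. This cancellation needs a persistent $u_2$, whose noise drives a state with positive cost.

**Example 7.4.** For $n\ge2$, let

$$dx_j=u_j\,dt+u_{j+1}\,dw_j\quad(j<n),\qquad dx_n=(u_n+v)\,dt,\qquad y=x .$$

Write $e_j$ for the coordinate vectors. A left zero with $J=0$ satisfies $Pe_1=0$ and $Pe_{j+1}=-b_jPe_j$, so $P=0$. The system is thus stabilizable by Theorem 2. Impulsive steps add $e_1,\dots,e_n$ in turn, so $\gamma_*=0$ by Theorem 3.

Suppose that a stabilizing $F$ has gain less than $\gamma$, and let $X$ be given by the bounded real lemma. Evaluate (4) at $x=X^{-1}e_j$, for which $|x|\ge1/X_{jj}$.

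- For $j\ge2$ and $v=0$, we get $2u_j+X_{j-1,j-1}u_j^2+|x|^2<0$. Hence $X_{j-1,j-1}<X_{jj}^2$.
- For $j=n$ and $v=\gamma^{-2}$, the same argument gives $X_{n-1,n-1}<\gamma^2$.
- For $j=1$ and $v=0$, we get $|x|^2<2|F||x|$.

Combining these bounds,

$$|F|>\frac1{2X_{11}}>\frac12\,\gamma^{-2^{n-1}} .$$

Without the noise, $F=-2\gamma^{-1}I$ would suffice.

## VIII. Measurement feedback

Suppose now that the measured signal is $\eta=Hx+Nv$. We consider finite-dimensional compensators

$$dx_c=\Theta_0\begin{bmatrix}x_c\\\eta\end{bmatrix}dt+\sum\Theta_i\begin{bmatrix}x_c\\\eta\end{bmatrix}dw_i,\qquad u=\Theta_u\begin{bmatrix}x_c\\\eta\end{bmatrix}. \tag{24}$$

These have access to the Brownian motions of the plant.

For matrices $T$ and $\Upsilon$ with the same number of columns, put $\Xi_i=A_iT+E_i\Upsilon$. We call the pair $(T,\Upsilon)$ *hidden* if

$$HT+N\Upsilon=0,\qquad S:=\Xi_0T^\top+T\Xi_0^\top+\sum\Xi_i\Xi_i^\top\ge0. \tag{25}$$

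A hidden pair describes a second moment of $(x,v)$ that is invisible in the measurement, and at which the second moment of the uncontrolled state has a positive semidefinite derivative.

Concatenating hidden pairs gives a hidden pair. There are therefore a largest subspace $\mathcal T$ of the form $\operatorname{im}T$ and a largest subspace $\mathcal S$ of the form $\operatorname{im}S$. Both are read off from a relative interior solution of (25), viewed as a linear matrix inequality in the second moment.

We call the system *detectable* if every hidden pair with $\Upsilon=0$ has $T=0$. For $d=0$ this is ordinary detectability.

**Theorem 5.** *A compensator (24) with mean-square stable closed loop and gain less than $\gamma$ exists for every $\gamma>0$ if and only if all of the following hold.*

1. *The system is stabilizable and detectable.*
2. *The two conditions of Theorem 4 hold.*
3. *$\mathcal T\subseteq\ker C$ and $\mathcal S\subseteq\mathcal N$.*

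*In this case compensators of order $n$ suffice.*

*Proof:* Suppose that the compensators exist. For a dissipative left zero with $J=0$, identity (11) along a stable closed loop with $v=0$ gives $P=0$. So $\Sigma$ is stabilizable by Theorem 2. Each compensator defines a policy, so the second condition follows from Theorem 4.

Apply the bounded real lemma to the closed loop, and let $X>0$ be the diagonal block corresponding to $x$. Then $X[x_0]$ is at least the undisturbed cost from $(x,x_c)=(x_0,0)$, so $X\ge X_+$ by (3). Evaluating the closed-loop form at $x_c=0$ and $\eta=0$ gives

$$\mathcal Q_{X,\gamma}(x,0,v)<0\qquad\text{for all }(x,v)\ne0\text{ with }Hx+Nv=0. \tag{26}$$

Summing over the columns of a nonzero hidden pair, we obtain

$$\operatorname{tr}(X_+S)+|CT|^2\le\operatorname{tr}(XS)+|CT|^2<\gamma^2|\Upsilon|^2 .$$

Hence $\Upsilon\ne0$, which proves detectability. Letting $\gamma\to0$ gives the third condition.

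Conversely, assume the three conditions and fix $\gamma>0$. We claim that some $X>X_+$ satisfies (26). If not, separation gives a nonzero pair $(T,\Upsilon)$ with $HT+N\Upsilon=0$ and

$$\operatorname{tr}(XS)+|CT|^2-\gamma^2|\Upsilon|^2\ge0\qquad\text{for all }X\ge X_+ .$$

This forces $S\ge0$, so the pair is hidden. At $X=X_+$, the third condition gives $\Upsilon=0$. Detectability then gives $T=0$, a contradiction.

By Theorem 4 and Theorem 3(b) with $\hat X=X$, there are $F$, $K$ and $0<X_1<X$ such that $\mathcal Q_{X_1,\gamma}(x,Fx+Kv,v)$ is negative definite. Enlarge the plant by a state $x_c\in\mathbb R^n$ with $dx_c=\nu_0\,dt+\sum\nu_i\,dw_i$. Put $s=(x,x_c,v)$ and $\tilde u=(u,\nu_0,\dots,\nu_d)$. Let $\mathcal Q(s,\tilde u)$ be the form (4) of the enlarged plant for the positive definite function

$$X_1[x]+(X-X_1)[x-x_c].$$

This form has two properties. First, if $s\ne0$, $x_c=0$ and $\eta=0$, then $\mathcal Q(s,0)<0$ by (26). Second, for every $s\ne0$ there is $\tilde u$ with $\mathcal Q(s,\tilde u)<0$. Indeed, take $u=Fx+Kv$, $\nu_0=f_0+E_0v+x-x_c$, and $\nu_i=f_i+E_iv$ for $i\ge1$. Then

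$$\mathcal Q(s,\tilde u)=\mathcal Q_{X_1,\gamma}(x,u,v)-2(X-X_1)[x-x_c]<0 .$$

Collecting the output and diffusion terms into one square, write

$$\mathcal Q(s,\tilde u)=Q_0[s]+2s^\top\tilde B\tilde u+|\tilde Cs+\tilde D\tilde u|^2,\qquad \tilde Hs=(x_c,\eta).$$

Put $\Psi[s,r]=Q_0[s]+2r^\top\tilde Cs-|r|^2$. By maximization over $r$, the form $\mathcal Q(s,\Theta\tilde Hs)$ is negative definite if and only if

$$\Psi[s,r]+2(\tilde B^\top s+\tilde D^\top r)^\top\Theta\tilde Hs$$

is negative definite. The projection lemma [20] states that such a $\Theta$ exists if and only if $\Psi$ is negative definite on each of the subspaces $\{\tilde Hs=0\}$ and $\{\tilde B^\top s+\tilde D^\top r=0\}$.

We have $\Psi[0,r]=-|r|^2$. On the first subspace, $\Psi[s,r]\le\mathcal Q(s,0)$. On the second, $\Psi[s,r]\le\mathcal Q(s,\tilde u)$ for every $\tilde u$. The two properties of $\mathcal Q$ therefore give both requirements. The law $\tilde u=\Theta\tilde Hs$ is a compensator (24) of order $n$, and the bounded real lemma completes the proof. ∎

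**Remark 4.** For $\eta=x$ we have $\mathcal T=\{0\}$ and $\mathcal S=\sum\operatorname{im}E_i$. Theorem 5 then reduces to condition (c) of Theorem 3. Thus linear dynamic state feedback, even with access to the noise, achieves almost decoupling only when static state feedback does.

## Concluding remarks and future directions

For linear Itô systems, almost disturbance decoupling by state feedback is governed by the zero-cost subspace of the singular LQ problem and by finitely many critical tuples that occur in its construction. When the problem is solvable, decoupling can be combined with LQ performance arbitrarily close to the optimum. When it is not, and the system is stabilizable, a left zero of order at most $n$ attains the exact attenuation limit.

Measurement feedback without access to the Brownian motions, that is, with $\Theta_1=\dots=\Theta_d=0$ in (24), is not solved here. The conditions of Theorem 5 remain necessary in that case, but the projection lemma no longer applies. It would also be useful to know whether the exponent $2^{n-1}$ of Example 7.4 has the largest possible order of growth in $n$.

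## References

[1] L. Ntogramatzidis and A. Ferrante, "The geometry of the generalized algebraic Riccati equation and of the singular Hamiltonian system," arXiv:1706.05828, 2017.

[2] J. C. Willems, "Almost invariant subspaces: An approach to high gain feedback design, Part I," *IEEE Trans. Automat. Control*, vol. 26, pp. 235–252, 1981.

[3] S. Weiland and J. C. Willems, "Almost disturbance decoupling with internal stability," *IEEE Trans. Automat. Control*, vol. 34, pp. 277–286, 1989.

[4] C. Scherer, "$H_\infty$-control by state-feedback for plants with zeros on the imaginary axis" and "$H_\infty$-optimization without assumptions on finite or infinite zeros," *SIAM J. Control Optim.*, vol. 30, pp. 123–142 and 143–166, 1992.

[5] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Automat. Control*, vol. 17, pp. 79–86, 1972.

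[6] M. L. J. Hautus and L. M. Silverman, "System structure and singular control," *Linear Algebra Appl.*, vol. 50, pp. 369–402, 1983.

[7] D. Hinrichsen and A. J. Pritchard, "Stochastic $H^\infty$," *SIAM J. Control Optim.*, vol. 36, pp. 1504–1538, 1998.

[8] L. El Ghaoui, "State-feedback control of systems with multiplicative noise via linear matrix inequalities," *Systems & Control Letters*, vol. 24, pp. 223–228, 1995.

[9] T. Damm, *Rational Matrix Equations in Stochastic Control*. Springer, Berlin, 2004.

[10] M. Ait Rami and X. Y. Zhou, "Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls," *IEEE Trans. Automat. Control*, vol. 45, pp. 1131–1143, 2000.

[11] J. Sun and J. Yong, "Stochastic linear quadratic optimal control problems in infinite horizon," *Appl. Math. Optim.*, vol. 78, pp. 145–183, 2018.

[12] J. L. Willems and J. C. Willems, "Robust stabilization of uncertain systems," *SIAM J. Control Optim.*, vol. 21, pp. 352–374, 1983.

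[13] Q. Lü and Y. Wang, "A unified Kalman-type classification of controllability for linear stochastic systems," arXiv:2610.14975, 2026.

[14] J. Sun, L. Yuan and X. Zuo, "Maximal stabilizable subspace of stochastic linear systems," arXiv:2612.42254, 2026.

[15] V. Balakrishnan and L. Vandenberghe, "Semidefinite programming duality and linear time-invariant systems," *IEEE Trans. Automat. Control*, vol. 48, pp. 30–41, 2003.

[16] Y. Ebihara, H. Waki and N. Sebe, "$H_\infty$ performance limitations analysis for SISO systems: A dual LMI approach," *Proc. 54th IEEE Conference on Decision and Control*, 2015.

[17] H. Waki and N. Sebe, "Application of facial reduction to $H_\infty$ state feedback control problem," *Int. J. Control*, vol. 92, 2019.

[18] J. A. Ball, G. Groenewald and T. Malakorn, "Bounded real lemma for structured noncommutative multidimensional linear systems and robust control," *Multidimens. Syst. Signal Process.*, vol. 17, pp. 119–150, 2006.

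[19] A. Frigerio, "Stationary states of quantum dynamical semigroups," *Commun. Math. Phys.*, vol. 63, pp. 269–276, 1978.

[20] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, pp. 421–448, 1994.

[21] B. A. Francis, "The linear multivariable regulator problem," *SIAM J. Control Optim.*, vol. 15, pp. 486–505, 1977.
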